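\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bV}{\boldsymbol V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Three Sample Size Regimes for Outcome-Dependent Sampling With Zero Selection Probabilities and Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many two-phase studies, only subjects with outcomes in a set $\D$ are eligible to have their expensive covariates measured. We show that $\D$ governs the Phase 2 size $m$ needed to estimate the effects of these covariates, uniformly consistently, after adjusting for a large number $p$ of inexpensive ones. We assume neither sparsity nor a model for the covariate distribution. We do assume a known outcome model with a linear predictor, a fixed number $q\ge2$ of expensive covariates that are nondegenerate given the inexpensive ones, sub-Gaussian tails, and a cohort size between a constant multiple of $p$ and $\exp(p^{o(1)})$. If mixtures of the conditional outcome model on $\D$ are identifiable, as in tail sampling of a normal outcome, a single sampling wave suffices exactly when $m/\sqrt p\to\infty$. If $\D$ is finite, then under conditions met by logistic and ordered probit regression, estimation is possible exactly when $m\ge p^{1-o(1)}$, however many waves are used. If $\D$ is a single point, no size suffices. Thus grouping a normal outcome into categories essentially squares the required Phase 2 size. For normal linear regression with unknown variance and any $q\ge1$, we give a closed-form estimator that attains the single-wave minimax rate $m^{-1/2}+\sqrt p/m$ up to a logarithmic factor whenever $\D$ contains an interval. It allows any distribution of the inexpensive covariates and uses no working model.
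\end{abstract}

\section{Introduction}

Large cohorts now record thousands of inexpensive variables on every member, whereas an assay or a detailed interview can often be afforded for only a few hundred. Two-phase outcome-dependent sampling (ODS) uses the outcome to decide who receives the expensive measurement. Part of the cohort is frequently given no chance of selection, as when only the two tails of a quantitative trait are sequenced \cite{lzt}.

Let $Y$ be the outcome, $X\in\R^p$ the inexpensive covariates and $Z\in\R^q$ the expensive covariates. Phase 1 records $(Y,X)$ for $n$ independent subjects from one population. Phase 2 records $Z$ for $m$ of them, indicated by $R=1$. The outcome has density $f(y|\eta)$ given the covariates, where
\[
\eta=X^T\beta_X+Z^T\beta_Z ,
\]
and the target is $\beta_Z$. Let $\D$ be the set of outcome values eligible for Phase 2, and put $S=I(Y\in\D)$. This set is a union of two half-lines in tail sampling, it is $\{0,1\}$ in a case-control study, and it is $\{1\}$ in a case-only study.

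Weighting methods \cite{ht,rrz} need every outcome to be eligible. Full likelihood methods \cite{lkw,tzl} do not, but they estimate the distribution of $Z$ given $X$. Conditional maximum likelihood (CML) \cite{bc,sw} avoids both requirements. When eligible subjects are sampled at a common rate, it fits the conditional model
\begin{equation}\label{fc}
f_c(y|\eta)=\frac{f(y|\eta)I(y\in\D)}{P_\eta(Y\in\D)}
\end{equation}
to the Phase 2 data. Che, Han and Lawless \cite{chl} add Phase 1 information to CML through a working model for $Y$ given $X$, which their theory requires to be correct when some selection probabilities vanish. They note that the approach fails for case-only studies and may perform poorly when the working model has large dimension.

The theory for these methods holds $p$ fixed. If $p\ge m$ and the selected vectors $X_i$ are linearly independent, any change in $\beta_Z$ can be absorbed by $\beta_X$, and the profile conditional likelihood is flat. One must then ask whether Phase 1 can make estimation possible at all, and with how few Phase 2 subjects.

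We show that the answer is decided by the conditional model (\ref{fc}). Under the conditions of Section 2, which include $q\ge2$, the required Phase 2 size is of order $\sqrt p$ when this model has identifiable mixtures. It is $p^{1-o(1)}$ for standard models with finitely many eligible outcomes. No size is enough when only one outcome is eligible. All three regimes occur in Poisson regression, depending only on which counts have zero selection probability.

The closest earlier results concern fully observed data. The threshold $\sqrt p$ is known for estimating explained variance when the covariance of the covariates is known \cite{dicker,vg,kv}. Kong and Valiant \cite{kv} obtain it for logistic regression with isotropic Gaussian covariates as well. They also find sample sizes $p^{1-o(1)}$, caused by an unknown covariance. Chen, Liu and Mukherjee \cite{clm} estimate generalized linear model coefficients when $p$ is proportional to the sample size, under Gaussian covariates or universality conditions. Risebrow and Berrett \cite{rb} give minimax rates for the whole coefficient vector in linear regression with covariates missing completely at random. These results do not treat outcome-dependent exclusions. Our $p^{1-o(1)}$ lower bound also has a different source. It holds when the outcome model is correct and the distribution of $X$ is known, and it arises from leaving two covariates unmodeled. Sources for particular techniques are credited where they are used.

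Section 2 states the main theorem. Section 3 gives the estimators that reach $\sqrt p$, and Section 4 treats finitely many eligible outcomes. Section 5 checks the conditions for standard models, and Section 6 discusses limitations. Proofs are completed in the Appendix.

\section{The Setting and the Three Regimes}

The outcome is real valued. The family $f(\cdot|\eta)$, $\eta\in\R$, is known and is continuous in $L^1$ of a dominating measure $\lambda$. We assume $P_\eta(Y\in\D)>0$ for all $\eta$. For $K\ge1$, let $\cP$ be the class of populations that follow the outcome model and satisfy
\begin{equation}\label{class}
|\beta_Z|\le K,\qquad E\exp\{(|Z|^2+\eta^2)/K^2\}\le2,\qquad E\{\Var(Z|X)\}\succeq K^{-1}I .
\end{equation}
The distribution of $X$ is unrestricted in $\cP$. Let $\cP_0$ be the subclass in which $\Sigma=E(XX^T)$ is finite and nonsingular, and
\[
E\exp\{(v^TX)^2/K^2\}\le2\quad\text{whenever } v^T\Sigma v\le1 .
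\]
Limits are taken as $p\to\infty$ with $q$, $K$, $f$ and $\D$ fixed. Constants $c$, $C$ and $C_0$ may depend on these four objects, but never on $p$, $m$ or $n$. The constant $K_0$ depends only on $q$.

A \emph{single-wave design} of size $m$ selects at most $m$ eligible subjects by any randomized function of all the Phase 1 data. This includes selection by ranks, residuals or matching. A \emph{multiwave design} selects them one at a time and may also use the values of $Z$ already measured. We say that $m=m_p$ \emph{suffices} for a class if there are designs of size $m$ and estimators with $P(|\widehat\beta_Z-\beta_Z|>\epsilon)\to0$, uniformly over the class, for every $\epsilon>0$.

We call $\D$ \emph{rich} if mixtures of the conditional model are identifiable. That is, the only finite signed measure $\nu$ with $\int f_c(y|\eta)\nu(d\eta)=0$ for $\lambda$-almost all $y$ is $\nu=0$.

We call $\D$ \emph{categorical} if it consists of finitely many atoms, at least two, and the following hold.
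\begin{itemize}
\item[(i)] The conditional mean $g(\eta)=E_\eta(Y|Y\in\D)$ has a continuous, bounded and strictly positive derivative.
\item[(ii)] If polynomials $P_y$ satisfy $\sum_{y\in\D}P_y(\eta)f_c(y|\eta)=0$ on an open interval, then they are all zero.
\end{itemize}

\begin{theorem}\label{main}
Let $q\ge2$, $K\ge K_0$, $n\ge C_0p$ and $\log n=p^{o(1)}$.
\begin{itemize}
\item[(a)] Suppose $\D$ is rich. With single-wave designs, $m$ suffices if and only if $m/\sqrt p\to\infty$. This holds for both $\cP$ and $\cP_0$. With multiwave designs, $m\le c\sqrt p/\log n$ does not suffice for either class.
\item[(b)] Suppose $\D$ is categorical. Then $m$ suffices for $\cP_0$ if and only if
\[
\liminf\frac{\log m}{\log p}\ge1 .
\]
This holds for both single-wave and multiwave designs.
\item[(c)] Suppose $\D$ is a single point. Then $\beta_Z$ is not identified in $\cP_0$, even if every eligible subject is selected.
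\end{itemize}
\end{theorem}

All the negative statements hold when $X$ is known to be uniform on $\{-1,1\}^p$. The positive statements also hold for $q=1$ and need no upper bound on $n$.

\section{The Method Under a Rich Set of Eligible Outcomes}

The estimators of this section use Phase 1 to project out $X$. Phase 2 is then needed only for a few linear and quadratic forms in $Z$.

Let $\bY$, $\bX$ and $\bZ$ hold the data of the whole cohort, one subject per row. Given a weight function $d:\R\to[0,1]$ that vanishes outside $\D$, put $d_i=d(Y_i)$ and $W=\operatorname{diag}(d_i)$. Let $Q$ be the projection on the orthogonal complement of the columns of $W\bX$, and set
\[
M=WQW .
\]
This matrix is known after Phase 1, and $M\bX=0$.

Suppose that, given Phase 1, eligible subjects are selected independently with known probabilities $\pi_i\ge m/n$, where $m\le n$. Fix a truncation level $T\ge1$. Put $\widehat Z_i=Z_iI(|Z_i|\le T)/\pi_i$ if $R_i=1$, and $\widehat Z_i=0$ otherwise. We estimate $\bZ^TM\bZ$ by the Horvitz--Thompson form
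\[
\widehat H=\widehat\bZ^TM\widehat\bZ-\sum_i(1-\pi_i)M_{ii}\widehat Z_i\widehat Z_i^T .
\]
The off-diagonal entries of $M$ have sum of squares at most $p$. For this reason the error of $\widehat H/n$ is of order
\[
\rho=\frac{T}{\sqrt m}+\frac{T^2\sqrt p}{m}+\tau,\qquad \tau^2=E\{|Z|^2I(|Z|>T)\}.
\]
By (\ref{class}), $\tau\le C\exp\{-T^2/(4K^2)\}$. An estimator below is set to zero whenever it is undefined.

\subsection{Using a transformed outcome}

If $\D$ is rich, then for each $\epsilon>0$ there is a bounded function $\psi$ such that
\begin{equation}\label{psi}
|E_\eta\{\psi(Y)|Y\in\D\}-\eta|\le\epsilon(1+\eta^2)\quad\text{for all }\eta .
\end{equation}
To see this, note that the functions $E_\eta\{\psi(Y)|Y\in\D\}/(1+\eta^2)$ form a subspace of $C_0(\R)$, the continuous functions vanishing at infinity. By richness no nonzero finite signed measure annihilates this subspace. By the Hahn--Banach theorem it is dense, so it approximates $\eta/(1+\eta^2)$.

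Take $d(y)=I(y\in\D)$, let $\boldsymbol\psi$ have entries $\psi(Y_i)$, and define
\[
\widehat\beta_Z=\widehat H^{-1}\widehat\bZ^TM\boldsymbol\psi .
\]

\begin{proposition}\label{rich}
Let $n\ge C_0p$ and suppose (\ref{psi}) holds. For every population in $\cP$ and $0<x\le1$,
\[
P(|\widehat\beta_Z-\beta_Z|>x)\le C\{\epsilon+(1+\|\psi\|_\infty)\rho\}/x .
\]
\end{proposition}

If $m/\sqrt p\to\infty$, let $\epsilon\to0$ and $T\to\infty$ slowly enough that the bound tends to zero. Sampling at rate $\min(m,n)/(2n)$ keeps Phase 2 within size $m$ with probability tending to one. This proves sufficiency in Theorem~\ref{main}(a).

\subsection{Using normality}

Now let $Y$ be $N(\eta,\sigma^2)$ given the covariates, with $\sigma^2\in[K^{-1},K]$ unknown, and let $\D$ contain an open interval. Choose a smooth weight $d$ with bounded derivatives that vanishes outside $\D$ and is not identically zero. Constants may now depend on $d$.

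Weights that vanish at a boundary give estimating equations that are linear in the natural parameters. This is the idea of weighted score matching \cite{hyv}. Here, however, $M$ depends on the outcomes through $p$ fitted coefficients, and this dependence must be corrected for. The correction can be made exactly, for every matrix $\bX$. Put $\bV=(\bY,\bZ)$ and
\[
\theta=\sigma^{-2}(1,-\beta_Z^T)^T,\qquad h=2WQ\,\{Q_{ii}\,d'(Y_i)\}_{i\le n}.
\]
In the Appendix we show that
\begin{equation}\label{stein}
E\,\big|\bV^TM\bV\theta-\bV^Th-e_1\tr M\big|^2\le Cn ,
\end{equation}
where $e_1$ is the first coordinate vector. The bound does not involve $p$. We therefore set
\begin{equation}\label{est}
\widehat\theta=
\begin{pmatrix}\bY^TM\bY&\bY^TM\widehat\bZ\\ \widehat\bZ^TM\bY&\widehat H\end{pmatrix}^{-1}
\begin{pmatrix}\bY^Th+\tr M\\ \widehat\bZ^Th\end{pmatrix}
\end{equation}
and read off $\widehat\sigma^2$ and $\widehat\beta_Z$.

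\begin{theorem}\label{normal}
Consider this normal model with any $q\ge1$, and put $r=m^{-1/2}+\sqrt p/m$.
\begin{itemize}
\item[(a)] If $n\ge C_0p$, then for every population in $\cP$ and $0<x\le1$,
\[
P(|\widehat\beta_Z-\beta_Z|+|\widehat\sigma^2-\sigma^2|>x)\le C\rho/x .
\]
For $r\le1/2$, the choice $T=2K\sqrt{\log(1/r)}$ gives $\rho\le Cr\log(1/r)$. If $|Z|\le T$ almost surely, then $\rho\le T^2r$.
\item[(b)] Let $K\ge K_0$ and $p\le n\le\exp(\sqrt p)$, with $p$ sufficiently large. For every single-wave design of size $m$ and every estimator, some population in $\cP_0$ has
\[
P\{|\widehat\beta_Z-\beta_Z|\ge c\min(r,1)\}\ge1/4 .
\]
\end{itemize}
\end{theorem}

Part (b) includes $\D=\R$. Restricting Phase 2 to fixed tails therefore costs at most a logarithmic factor in the minimax rate. For bounded $Z$, the estimator keeps the root-$m$ rate when $p$ is any fixed multiple of $m$.

\section{The Method With Finitely Many Eligible Outcomes}

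In this section $f(y|\eta)$ denotes the probability of the atom $y\in\D$.

\subsection{Solving the conditional estimating equation without bias}

Let $\widehat\Sigma$ be the average of $X_iX_i^T$ over the second half of the cohort. For subjects in the first half, let $U$ be the vector formed from $\widehat\Sigma^{-1/2}X$ and $Z$. Write $\eta=U^T\beta^*$, so that the last $q$ entries of $\beta^*$ are $\beta_Z$. Given $\widehat\Sigma$, the vector $\beta^*$ is a root of
\[
\Psi(\beta)=E[SU\{Y-g(U^T\beta)\}] .
\]
In an exponential family with canonical link this is the expected CML score.

We approximate $g$ by a polynomial $G(x)=\sum_{k=0}^JG_kx^k$, with $J\ge1$, and estimate a fixed number of gradient steps without bias. Start from $\widehat\beta_0=0$. Take $J$ independent copies $b_1,\ldots,b_J$ of $\widehat\beta_t$, computed from disjoint groups of subjects. With $N$ further subjects, set
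\begin{equation}\label{rec}
\widehat\beta_{t+1}=b_1+\frac1{C_1N}\sum_{i=1}^NS_iU_i\Big\{Y_i-\sum_{k=0}^JG_k\prod_{l=1}^kU_i^Tb_l\Big\},
\end{equation}
where $C_1$ is a constant specified in the Appendix. Only eligible subjects need $Z$ measured, and all can be selected in one wave. Unbiased estimation of a polynomial approximation is an established device; see \cite{lns,hoif,kv}.

\begin{proposition}\label{catup}
Let $\D$ be categorical and $n\ge C_0p$. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $m\ge p^{1-\delta}$, an estimator of the form (\ref{rec}) that uses at most $m$ Phase 2 subjects satisfies $\sup_{\cP_0}P(|\widehat\beta_Z-\beta_Z|>\epsilon)\to0$.
\end{proposition}

Letting $\epsilon\to0$ slowly proves sufficiency in Theorem~\ref{main}(b).

\subsection{Two populations that Phase 2 cannot separate}

Necessity in Theorem~\ref{main}(b) follows from the next result, applied along a subsequence.

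\begin{proposition}\label{catlow}
Let $\D$ be categorical, $q\ge2$, $K\ge K_0$, $n\ge p$ and $\log n=p^{o(1)}$. For every $\delta\in(0,1)$ there are $b>0$ and two priors on $\cP_0$, with
\[
\beta_Z=(1,b,0,\ldots,0)^T\quad\text{and}\quad\beta_Z=(1,-b,0,\ldots,0)^T
\]
respectively, that have the following property. Uniformly over multiwave designs of size $m\le p^{1-\delta}$, the total variation distance between the two distributions of the observed data tends to zero.
\end{proposition}

We describe the populations for $q=2$. In all lower bounds, any further coordinates of $Z$ are independent random signs with coefficient zero.

Let $X$ be uniform on $\{-1,1\}^p$ and put $u=a^TX$, where $|a|^2\le2$. Draw $\eta\sim N(0,1)$ independently of $X$, and draw $Y$ from $f(\cdot|\eta)$. Phase 1 then carries no information about $a$.

Let $\phi$ be the standard normal density, $c_0=\phi(4)/6$ and $0<b\le1$. Let $\zeta(z,u)$ be a function on the rectangle $|z|\le1$, $|u|\le2$ with $|\zeta|\le1/2$. On this rectangle put $s_{-1}=c_0$ and $s_1=c_0(1+\zeta)$, and set both to zero elsewhere. Given $(X,\eta)$, and independently of $Y$, let
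\[
Z_2=w\quad\text{with probability}\quad s_w(\eta+u-bw,u)/\phi(\eta),\qquad w=\pm1,
\]
and let $Z_2=0$ otherwise. Each displayed probability vanishes unless $|\eta|\le4$, so it is at most $1/4$. Finally put $Z_1=\eta+u-bZ_2$.

Since $\eta=Z_1+bZ_2-a^TX$, the outcome model holds with $\beta_Z=(1,b)^T$. Given $X$, the density of $Z$ at $(z,w)$ is $s_w(z,u)$ for $w=\pm1$. Hence $\Var(Z|X)\succeq(2c_0/3)I$ on the event $|u|\le2$, which has probability at least $1/2$. Also $|Z_1|\le|\eta|+|u|+1$. The population therefore lies in $\cP_0$ for $K\ge K_0$, whatever $b$ and $\zeta$ may be.

Its \emph{mirror image}, obtained by reversing the sign of $Z_2$, has $\beta_Z=(1,-b)^T$. Given $X$ and $Y=y\in\D$, the two distributions of $Z$ agree on $\{Z_2=0\}$. At $(z,w)$ with $w=\pm1$, their densities differ by $wc_0\Delta_y(z,u)/P(Y=y)$, where
\begin{equation}\label{Delta}
\Delta_y(z,u)=\{1+\zeta(z,u)\}f(y|z+b-u)-f(y|z-b-u)
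\end{equation}
on the rectangle and $\Delta_y=0$ elsewhere.

If $\D=\{y\}$, choose $1+\zeta=f(y|z-b-u)/f(y|z+b-u)$. By continuity and positivity, $|\zeta|\le1/2$ for small $b$. Then $\Delta_y=0$, so the two populations give the same distribution of $(Y,X,SZ)$. This proves Theorem~\ref{main}(c).

With several eligible outcomes, one function $\zeta$ can no longer cancel every $\Delta_y$. It can still cancel any fixed number of their moments in $u$. The Appendix shows that this is enough, because $p^{1-\delta}$ measurements reveal very little about $u$ for any unmeasured subject.

\section{An Illustration With Standard Outcome Models}

Consider an exponential family with natural parameter space $\R$. Its conditional model is $f_c(y|\eta)=\exp\{y\eta-\kappa(\eta)\}$ on $\D$, for a normalizing function $\kappa$.

\emph{Continuous outcomes.} Suppose $\D$ contains an open interval on which $\lambda$ has a positive Lebesgue density. If the real part of $y$ stays in a compact subinterval, then $\exp\{y\eta-\kappa(\eta)\}$ is bounded uniformly in $\eta$, because $\D$ has mass on both sides. So $\int\exp\{y\eta-\kappa(\eta)\}\nu(d\eta)$ is analytic in a vertical strip. If it vanishes almost everywhere on the interval, it vanishes in the strip, and uniqueness of Fourier transforms gives $\nu=0$. Thus $\D$ is rich. This covers tail sampling of a normal outcome.

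\emph{Finitely many values.} Suppose $\D$ consists of finitely many atoms, at least two. Then $g'$ is the variance of a bounded nondegenerate variable, and the functions $e^{y\eta}$ are linearly independent over the polynomials. Thus $\D$ is categorical. This covers case-control sampling in logistic regression.

\emph{Counts.} In Poisson regression suppose $\D\supset\{k,k+1,\ldots\}$. Write $s=e^\eta$ and $A(s)=\sum_{y\in\D}s^y/y!$. The function $s^ke^{s/2}/A(s)$ is bounded. If $\nu$ annihilates the conditional model, the signed measure $s^k\nu/A(s)$ has an exponential moment in $s$, and all its power moments vanish. It is therefore zero, and $\D$ is rich.

\emph{Grouped normal outcomes.} Let $Y$ count how many of the known cut points $c_1<\cdots<c_k$ are exceeded by a $N(\eta,1)$ variable, and let every category be eligible. Then $g(\eta)=\sum_j\Phi(\eta-c_j)$, which gives (i). By analyticity, a relation as in (ii) can be written $P_0(\eta)+\sum_jP_j(\eta)\Phi(\eta-c_j)=0$ on $\R$. As $\eta\to-\infty$, each of $1,\Phi(\eta-c_1),\ldots,\Phi(\eta-c_k)$ exceeds the next by at least an exponential factor. So the polynomials vanish in turn, and $\D$ is categorical.

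Under the conditions of Theorem~\ref{main}, the single-wave thresholds for $\cP_0$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Outcome model&Eligible outcomes&Required Phase 2 size\\
\hline
Normal&two tails&$m/\sqrt p\to\infty$\\
Grouped normal&all categories&$m\ge p^{1-o(1)}$\\
Logistic&cases and controls&$m\ge p^{1-o(1)}$\\
Logistic&cases only&none suffices\\
Poisson&$\{k,k+1,\ldots\}$&$m/\sqrt p\to\infty$\\
Poisson&$\{0,\ldots,k\}$, $k\ge1$&$m\ge p^{1-o(1)}$\\
Poisson&$\{0\}$&none suffices\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

When $p$ is fixed, grouping a normal outcome changes the required sample size by a constant factor. With many inexpensive covariates it changes the exponent. In the rich regime, Phase 1 allows estimation with far fewer Phase 2 subjects than CML needs for its maximizer to be unique. It does so through the matrix $M$ alone, without a model for $Y$ given $X$. If an inexpensive exposure is of primary interest, it can be moved into $Z$ in the upper bounds, provided (\ref{class}) still holds.

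The thresholds are worst-case statements, and particular populations can be much easier. The lower bounds in Theorem~\ref{main} use two expensive covariates. For $q=1$ we have a matching lower bound only in Theorem~\ref{normal}. The three cases are not exhaustive, since an infinite set need not be rich and a finite set need not satisfy (i) and (ii). Sufficiency in the categorical case uses sub-Gaussian $X$.

The estimator (\ref{est}) needs only weighted least squares calculations. The recursion (\ref{rec}) has very large constants and serves to locate the threshold. We have not studied confidence intervals or numerical performance.

\section{Appendix}

Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. We use three published results.
\begin{itemize}
\item[(F1)] For a class of sets of VC dimension $v$, the expected largest difference between empirical and true probabilities in a sample of size $n$ is at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{vbook}.
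\item[(F2)] Let $\xi_1,\ldots,\xi_N\in\R^k$ be independent, with $E\xi_i\xi_i^T=I$ and bounded sub-Gaussian norm. With probability at least $1-2e^{-cx^2}$, we have $\|N^{-1}\sum_i\xi_i\xi_i^T-I\|\le\max(s,s^2)$, where $s=(C\sqrt k+x)/\sqrt N$ \cite[Theorem 5.39 and Remark 5.40]{vnotes}.
\item[(F3)] Let $\varepsilon\sim N(0,\sigma^2I_n)$, and let $F:\R^n\to\R^n$ be smooth, with $F(\varepsilon)$ and $\nabla F(\varepsilon)$ square integrable. Then \cite{stein,bz}
\[
E(\varepsilon^TF-\sigma^2\operatorname{div}F)^2=\sigma^2E|F|^2+\sigma^4E\tr\{(\nabla F)^2\}.
\]
\end{itemize}

\subsection{Two lemmas for Section 3}

\begin{lemma}\label{eig}
Let $n\ge C_0p$. With probability at least $1-e^{-cn}$, we have $\bZ^TM\bZ\succeq cnI$ in Section 3.1 and $\bV^TM\bV\succeq cnI$ in Section 3.2.
\end{lemma}

\begin{proof}
Let $\alpha$ be a unit vector, and let $Z'$ be a conditionally independent copy of $Z$ given $X$. The variable $\alpha^T(Z-Z')$ has second moment at least $2/K$ and a bounded fourth moment. By the Paley--Zygmund inequality, its absolute value is at least $K^{-1/2}$ with probability at least $c$. The triangle inequality and the tail bound on $\eta$ then give
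\begin{equation}\label{ball}
P(|\alpha^TZ-\gamma^TX|\ge c,\ |\eta|\le C)\ge c\quad\text{for all }\gamma\in\R^p .
\end{equation}
Since $P_\eta(Y\in\D)$ is bounded below for $|\eta|\le C$, each event $\{Y\in\D,\ |\alpha^TZ-\gamma^TX|\ge c\}$ has probability at least $c$.

In the normal case, fix a compact interval $\mathcal J$ of positive length on which $d\ge c$. Let $(\alpha_0,\alpha)$ be a unit vector. By (\ref{ball}), with probability at least $c$ we have $|\eta|\le C$ and $\alpha_0^2+(\alpha^TZ-\gamma^TX)^2\ge c$. The affine function $y\mapsto\alpha_0y+\alpha^TZ-\gamma^TX$ then has absolute value at least $c$ on a quarter of $\mathcal J$, and the conditional density of $Y$ is bounded below there. So each event $\{Y\in\mathcal J,\ |\alpha_0Y+\alpha^TZ-\gamma^TX|\ge c\}$ has probability at least $c$.

Both families of events have VC dimension at most $C(p+q)$. By (F1) and the bounded differences inequality, with probability at least $1-e^{-cn}$ every event in the family contains at least $cn$ subjects, provided $C_0$ is large. The lemma follows from
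\[
v^TMv=\min_\gamma\sum_id_i^2(v_i-\gamma^TX_i)^2,\qquad v\in\R^n .\qedhere
\]
\end{proof}

\begin{lemma}\label{samp}
We have $E\|\widehat H-\bZ^TM\bZ\|\le Cn\rho$. If $v\in\R^n$ is a function of Phase 1 that vanishes on ineligible subjects, then $E|\widehat\bZ^Tv-\bZ^Tv|\le C\rho\,(nE|v|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Since $\|M\|\le1$, the Cauchy--Schwarz inequality shows that truncating $Z$ changes the two targets by at most $Cn\tau$ and $\tau(nE|v|^2)^{1/2}$ in expectation.

Condition on the whole cohort. For eligible $i$, the variables $\xi_i=R_i/\pi_i-1$ are independent, with mean zero and variance at most $n/m$. Let $z$ and $z'$ be columns of the truncated matrix $\bZ$. The sampling error of the linear form is $\sum_i\xi_iz_iv_i$, with variance at most $T^2|v|^2n/m$. The sampling error in the corresponding entry of $\widehat H$ is
\[
\sum_i\xi_i\{z_i(Mz')_i+z'_i(Mz)_i-M_{ii}z_iz'_i\}+\sum_{i\ne j}\xi_i\xi_jM_{ij}z_iz'_j .
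\]
The first sum has variance at most $CT^2(|z|^2+|z'|^2)n/m$, whose expectation is at most $CT^2n^2/m$. The second has variance at most $2T^4(n/m)^2\sum_{i\ne j}M_{ij}^2$. Finally, $\sum_{i\ne j}M_{ij}^2\le\|I-Q\|_F^2\le p$.
\end{proof}

\subsection{Proof of Proposition \ref{rich}}

Condition on $\bX$, $\bZ$ and the indicators $S_i$. These determine $M$. For eligible $i$ write $\psi(Y_i)=\eta_i+\delta_i+\xi_i$. Here $|\delta_i|\le\epsilon(1+\eta_i^2)$ by (\ref{psi}), and the $\xi_i$ are independent, with mean zero and variance at most $\|\psi\|_\infty^2$. Put $\delta_i=\xi_i=0$ for the other subjects. Since $M\bX=0$,
\[
E|\bZ^TM\boldsymbol\psi-\bZ^TM\bZ\beta_Z|=E|\bZ^TM(\delta+\xi)|\le C(\epsilon n+\|\psi\|_\infty\sqrt n).
\]
Lemma~\ref{samp} and $\rho\ge n^{-1/2}$ now give
\[
E|\widehat\bZ^TM\boldsymbol\psi-\widehat H\beta_Z|\le Cn\{\epsilon+(1+\|\psi\|_\infty)\rho\}.
\]
By Lemmas~\ref{eig} and~\ref{samp}, $\widehat H\succeq cnI$ outside an event of probability at most $C\rho$. Markov's inequality completes the proof.\qed

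\subsection{Proof of Theorem \ref{normal}(a)}

We first prove (\ref{stein}). Condition on $\bX$ and $\bZ$. Let $v$ be a column of $\bV$, with $\alpha_0=1$ if $v=\bY$ and $\alpha_0=0$ otherwise. The projection $Q$ can be discontinuous in $\bY$, so we regularize it. For $\epsilon>0$ put
\[
L=\bX\bX^T/\epsilon,\quad Q^\epsilon=(I+WLW)^{-1},\quad M^\epsilon=WQ^\epsilon W,\quad B=(I+LW^2)^{-1}.
\]
Then $WB=Q^\epsilon W$, $M^\epsilon=W^2B$ and $B=I-LM^\epsilon$. In particular $B$ is bounded as a function of $\bY$. Differentiating with respect to $Y_j$ gives $\partial_jM^\epsilon=B^T(\partial_jW^2)B$. Hence $F=M^\epsilon v$ satisfies the conditions of (F3), and
\[
\partial_jF_i=2d_jd'(Y_j)B_{ji}(Bv)_j+\alpha_0d_iQ^\epsilon_{ij}d_j .
\]
Put $t_j=2d'(Y_j)(Q^\epsilon Wv)_j+\alpha_0d_j^2$. If $d_j=0$, then $d'(Y_j)=0$ because $d\ge0$, so $t_j=0$ and $\partial_jF_i=0$. If $d_j>0$, the identity $WB=Q^\epsilon W$ gives
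\[
\partial_jF_i=\frac{d_i}{d_j}\,Q^\epsilon_{ij}\,t_j .
\]
The ratios $d_i/d_j$ are unbounded, but they cancel in the two quantities that we need:
\[
\operatorname{div}F=\sum_jQ^\epsilon_{jj}t_j,\qquad
\tr\{(\nabla F)^2\}=\sum_{i,j}(Q^\epsilon_{ij})^2t_it_j\le\sum_jt_j^2\le C(|v|^2+n).
\]
The first inequality uses $2t_it_j\le t_i^2+t_j^2$ and $\sum_j(Q^\epsilon_{ij})^2\le1$.

Let $\varepsilon=\bY-\bX\beta_X-\bZ\beta_Z$. As $|F|\le|v|$, applying (F3) and averaging over the covariates gives $E(\varepsilon^TF-\sigma^2\operatorname{div}F)^2\le Cn$, uniformly in $\epsilon$. When $\epsilon\to0$ we have $Q^\epsilon\to Q$ for every $\bY$. Since $M\bX=0$, the variable inside the square tends to
\[
(\bY-\bZ\beta_Z)^TMv-\sigma^2(v^Th+\alpha_0\tr M).
\]
Fatou's lemma proves (\ref{stein}).

Write (\ref{est}) as $\widehat\theta=\widehat A^{-1}\widehat s$. Apply Lemma~\ref{samp} to $\widehat H$ and to the vectors $M\bY$ and $h$, noting that $E|M\bY|^2\le Cn$ and $|h|^2\le Cn$. With (\ref{stein}) this gives
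\[
E\|\widehat A-\bV^TM\bV\|\le Cn\rho,\qquad E|\widehat s-\widehat A\theta|\le Cn\rho .
\]
By Lemma~\ref{eig} and Markov's inequality, $P(|\widehat\theta-\theta|>x)\le C\rho/x$ for $0<x\le1$. The map from $\theta$ to $(\beta_Z,\sigma^2)$ is Lipschitz on a ball of fixed radius about the true value, since $\theta_1\ge1/K$ and $|\theta|\le C$. The statements about $\rho$ follow from the bound on $\tau$.\qed

\subsection{Proof of Proposition \ref{catup}}

We may take $\epsilon\le1$. By (F2), the eigenvalues of $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$ lie in $[1/2,2]$ with probability tending to one, uniformly over $\cP_0$. Condition on such a $\widehat\Sigma$.

For a unit vector $v=(v_X,v_Z)$, the variable $v^TU$ has bounded sub-Gaussian norm. Its $L^2$ norm is at least $|v_Z|/\sqrt K$ and at least $|v_X|/\sqrt2-K|v_Z|$, so it is at least $c$. It follows that $|\beta^*|\le B$ for a constant $B$.

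On the ball $|\beta-\beta^*|\le B+1$ we have
\[
c_1I\preceq-\nabla\Psi(\beta)=E\{P_\eta(Y\in\D)\,g'(U^T\beta)\,UU^T\}\preceq C_1I .
\]
The upper bound holds because $g'$ is bounded. For the lower bound, the Paley--Zygmund inequality and the tail bounds show that $|v^TU|\ge c$, $|\eta|\le C$ and $|U^T\beta|\le C$ hold together with probability at least $c$.

For any $\epsilon'>0$ there is a polynomial $G$ with $|g(x)-G(x)|\le\epsilon'e^{|x|}$ on $\R$. Indeed, suppose a finite signed measure $\nu$ annihilates every $x^ke^{-|x|}$. The Fourier transform of $e^{-|x|}\nu$ is analytic in a strip and has all derivatives zero at the origin. So $\nu=0$, and the Hahn--Banach theorem applies.

Let $\Psi_G$ be $\Psi$ with $G$ in place of $g$. By the sub-Gaussian bounds, we can choose $\epsilon'$ so that $|\Psi_G-\Psi|\le c_1\epsilon/3$ on the ball. The iterates $\beta_0=0$, $\beta_{t+1}=\beta_t+\Psi_G(\beta_t)/C_1$ then stay in the ball and satisfy
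\[
|\beta_{t+1}-\beta^*|\le(1-c_1/C_1)|\beta_t-\beta^*|+(c_1/C_1)\epsilon/3 .
\]
Hence $|\beta_{t_0}-\beta^*|\le2\epsilon/3$ for some $t_0$. Neither $t_0$ nor $G$ depends on $p$ or on the population. From now on constants may depend on $\epsilon$.

The right side of (\ref{rec}) is affine in each $b_l$. By independence and induction, $E\widehat\beta_t=\beta_t$. Put $V_t=\|\Cov(\widehat\beta_t)\|$, so that $1+E|\widehat\beta_t|^2\le C(1+pV_t)$. Fix a unit vector $v$. By H\"older's inequality, the variance of $v^T\widehat\beta_{t+1}$ given $b_1,\ldots,b_J$ is at most $CN^{-1}\prod_l(1+|b_l|^2)$. The conditional mean is affine in $b_l$, with a gradient of norm at most $C\prod_{l'\ne l}(1+|b_{l'}|)$. Applying the Efron--Stein inequality to this conditional mean, we obtain
\[
V_{t+1}\le C(1+pV_t)^J(V_t+N^{-1}).
\]
Since $V_0=0$, induction gives $V_{t_0}\le C(1+p/N)^{k_0}/N$, where $k_0$ depends only on $J$ and $t_0$.

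The recursion uses at most $t_0J^{t_0}N$ subjects. Take $\delta=1/(k_0+2)$ and $N=\lfloor p^{1-\delta}/(t_0J^{t_0})\rfloor$. Then $V_{t_0}\le Cp^{-\delta}$. Chebyshev's inequality for the last $q$ coordinates completes the proof.\qed

\subsection{A hidden direction}

In the remaining proofs $X$ is uniform on $\{-1,1\}^p$ and $Y$ is independent of $X$. We give $a$ the prior $N(0,I/p)$. Restricting this prior to $|a|^2\le2$ changes it by $o(1)$ in total variation, so we may calculate with the unrestricted prior. Given Phase 1, the vector of values $u_i=a^TX_i$ is $N(0,\Gamma)$, where $\Gamma_{ij}=X_i^TX_j/p$. Write $\Gamma_A$ for a principal submatrix.

Moment matching along a hidden direction is used in \cite{dks}. Martingale bounds for adaptive queries to a weakly correlated Gaussian vector are used in \cite{aa}. The versions that we need are proved here.

\begin{lemma}\label{gram}
Let $n\ge p$, $m\le n$ and $\omega=m\log n/p$. With probability tending to one, the following hold for all $i\ne j$ and all sets $A$ with $|A|\le m$:
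\begin{itemize}
\item[(a)] $\Gamma_{ij}^2\le6\log n/p$;
\item[(b)] $\|\Gamma_A-I\|\le C\max(\omega,\sqrt\omega)$;
\item[(c)] $\|\Gamma_A-I\|_F^2\le Cm^2/p$, provided $\log n\le\sqrt p\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality with a union bound. For (b), apply (F2) with $N=p$, $k=m$ and $x^2=Cm\log n$, and take a union over at most $n^m$ sets.

For (c), label the members of a fixed set $A$ as $1,\ldots,m$. Put $H_j=p^{-1}\sum_{i<j}X_iX_i^T$ and $\xi_j=X_j^TH_jX_j$. Then $\|\Gamma_A-I\|_F^2=2\sum_j\xi_j/p$. On the event in (b), $\|H_j\|\le\Lambda:=C(1+\omega)$. The exponential moment of a positive semidefinite quadratic form in random signs is at most its Gaussian counterpart, as one sees by linearizing with a Gaussian vector and using $\cosh x\le e^{x^2/2}$. So, whenever $\|H_j\|\le\Lambda$,
\[
E\{e^{\xi_j/(4\Lambda)}|X_1,\ldots,X_{j-1}\}\le\det\{I-H_j/(2\Lambda)\}^{-1/2}\le e^{m/(2\Lambda)} .
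\]
Therefore the probability that $\sum_j\xi_j>Bm^2$ while every $\|H_j\|\le\Lambda$ is at most $\exp\{-(B-2)m^2/(4\Lambda)\}$. The proviso gives $\Lambda\log n\le Cm$. For a large constant $B$ the probability is thus at most $n^{-2m}$, and a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{seq}
Suppose Lemma~\ref{gram}(a) holds and $\Gamma_A\succeq I/2$ for all $|A|\le m$. Reveal at most $m$ coordinates of $u\sim N(0,\Gamma)$, choosing each index from the earlier values and independent randomization. Given this history, an unrevealed $u_i$ is $N(\mu_i,1-v_i)$, where
\[
v_i\le\bar v:=12m\log n/p,\qquad E\max_{i\text{ unrevealed}}|\mu_i|^k\le C_k(\bar v\log n)^{k/2}\quad(k\ge1).
\]
\end{lemma}

\begin{proof}
The choice of indices depends only on what has been observed, so the usual Gaussian conditioning formulas apply. If $A$ is the revealed set, then $v_i=\Gamma_{iA}\Gamma_A^{-1}\Gamma_{Ai}\le\bar v$. Fix $i$ and follow its conditional mean, stopping just before $i$ is revealed. This is a martingale with conditionally Gaussian increments whose variances sum to at most $\bar v$. Its final value therefore satisfies $Ee^{s\mu_i}\le e^{s^2\bar v/2}$ for all real $s$. A union bound over $i$ gives the moment bound.
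\end{proof}

\subsection{The lower bounds in Theorems \ref{main}(a) and \ref{normal}(b)}

We condition on Phase 1 data satisfying Lemma~\ref{gram}. Recall that any test between two distributions at total variation distance $t$ has an error probability of at least $(1-t)/2$.

\emph{Theorem~\ref{main}(a).} Let $\eta$ and $e$ be independent standard normal variables, independent of $X$, and draw $Y$ from $f(\cdot|\eta)$. Compare
\[
Z=(\eta+u,\ \eta+e)^T\quad\text{with}\quad Z=(\eta+e,\ \eta+u)^T .
\]
For $|a|^2\le2$ both populations lie in $\cP_0$. They have $\beta_X=-a$, and $\beta_Z=(1,0)^T$ and $(0,1)^T$ respectively. Disclose all the $\eta_i$. Selecting subject $i$ then reveals either $(u_i,e_i)$ or $(e_i,u_i)$.

If $m/\sqrt p$ does not tend to infinity, then along a subsequence we may enlarge $m$ to $\lceil B\sqrt p\rceil$, with $B\ge1$ fixed. For a set $A$ chosen in a single wave, the eigenvalues $\ell_j$ of $\Gamma_A$ exceed $1/2$ for large $p$. The Kullback--Leibler divergence between the two cases is
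\[
\tfrac12\sum_j(\ell_j+\ell_j^{-1}-2)\le\|\Gamma_A-I\|_F^2\le CB^2 .
\]
A bounded divergence keeps the total variation distance away from one. So $m$ does not suffice.

For a multiwave design with $m\le c\sqrt p/\log n$, compare each case with the distribution in which all revealed values are independent standard normal variables. For $v\le1/2$, the divergence of $N(\mu,1-v)$ from $N(0,1)$ is at most $(\mu^2+v^2)/2$. By the chain rule and Lemma~\ref{seq}, the total divergence is at most $Cm\bar v\log n\le C'c^2$. For small $c$, Pinsker's inequality puts the two cases within total variation distance $1/2$ of each other.

\emph{Theorem~\ref{normal}(b).} Let $Y$ and $e$ be independent standard normal variables, independent of $X$. For $0\le t\le1/2$ put
\[
Z_1=Y+\sqrt t\,u+\sqrt{1-t}\,e .
\]
Given the covariates, $Y$ is normal with mean $(Z_1-\sqrt t\,u)/(2-t)$ and variance $(1-t)/(2-t)$. For $|a|^2\le2$ this population lies in $\cP_0$. The coefficient of $Z_1$ differs from its value at $t=0$ by at least $t/4$.

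On the selected set $A$, the vector of differences $Z_{1i}-Y_i$ is $N\{0,I+t(\Gamma_A-I)\}$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, its divergence from the case $t=0$ is at most $t^2\|\Gamma_A-I\|_F^2/2$. Apply Lemma~\ref{gram}(c) with $\max(m,\lceil\sqrt p\rceil)$ in place of $m$. The total variation distance is then at most $1/4$ for $t=c\min(\sqrt p/m,1)$.

Next compare $Z_1=Y+\sqrt s\,e$ for $s=1$ and $s=1+c/\sqrt m$. The coefficient is $1/(1+s)$, and each selected subject contributes at most $c^2/m$ to the divergence. The larger of the two separations is at least $c\min(r,1)$, which proves the claim.\qed

\subsection{Proof of Proposition \ref{catlow}}

\emph{Matching moments.} Fix an integer $k\ge2/\delta$. We choose $b$ and $\zeta$ in (\ref{Delta}) so that
\begin{equation}\label{mom}
\int_{-2}^2u^j\Delta_y(z,u)\phi(u)\,du=0\qquad(0\le j<2k,\ y\in\D,\ |z|\le1).
\end{equation}
For fixed $(z,b)$, condition (ii) shows that the finitely many functions $e_{jy}(u)=u^jf(y|z+b-u)$ are linearly independent on $[-2,2]$. Their Gram matrix under the weight $\phi$ is continuous in $(z,b)$. It therefore has a bounded inverse on $[-1,1]\times[0,1]$. Equation (\ref{mom}) asks that
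\[
\int_{-2}^2\zeta e_{jy}\phi\,du=\int_{-2}^2u^j\{f(y|z-b-u)-f(y|z+b-u)\}\phi\,du .
\]
Let $\zeta(z,\cdot)$ be the solution in the span of the $e_{jy}$. The right sides tend to zero uniformly in $z$ as $b\to0$. Hence $|\zeta|\le1/2$ for some $b>0$ that depends only on $k$, $f$ and $\D$. The two priors are the populations of Section 4.2 and their mirror images, with $a$ random as in Section 7.5.

Let $\chi_{y,z}(\mu,v)$ be the expectation of $\Delta_y(z,u)$ when $u\sim N(\mu,1-v)$. Its derivatives of order $k$ are bounded uniformly in $y$, $z$, $\mu\in\R$ and $0\le v\le1/2$. At $(\mu,v)=(0,0)$, each derivative of the normal density of order less than $k$ equals $\phi(u)$ times a polynomial of degree at most $2k-2$. By (\ref{mom}) and Taylor's theorem,
\begin{equation}\label{taylor}
|\chi_{y,z}(\mu,v)|\le C_k(|\mu|+v)^k .
\end{equation}

\emph{Changing one measurement at a time.} We have $m\log n/p\to0$. So, with probability tending to one, Phase 1 satisfies the conditions of Lemma~\ref{seq}, with $\bar v\le1/2$. Condition on such data and fix a multiwave design.

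Let $P_j$ be the distribution of the observations when the first $j$ selected subjects receive their $Z$ from the original conditional distribution given $(u_i,Y_i)$, and later subjects receive it from the mirror image. We must compare $P_0$ with $P_m$.

To compare $P_{j-1}$ with $P_j$, enlarge the record by disclosing $u_i$ for every selected subject except the $j$th, whose index we call $i^*$. If there is no $j$th selection, the two distributions agree. Let $P_*$ be the same experiment, except that the $j$th measurement $(z,w)$ is drawn uniformly from $[-1,1]\times\{-1,1\}$, independently of $u$ and of the past.

The three experiments differ only in the distribution of this one measurement. By (\ref{Delta}), every bounded function $F$ of the enlarged record satisfies
\[
E_jF-E_{j-1}F=E_*\left[F\cdot\frac{4c_0\,w\,\Delta_y(z,u_{i^*})}{P(Y=y)}\right],\qquad y=Y_{i^*}.
\]
Under $P_*$ the value $u_{i^*}$ is never used. Lemma~\ref{seq} therefore applies to the whole enlarged record, including the selections made after the $j$th. Conditioning on that record replaces $\Delta_y(z,u_{i^*})$ by $\chi_{y,z}(\mu_{i^*},v_{i^*})$. The finitely many numbers $P(Y=y)$ are positive constants. By (\ref{taylor}) and Lemma~\ref{seq}, the total variation distance between $P_{j-1}$ and $P_j$ is at most $C_k(\bar v\log n)^{k/2}$.

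Summing over $j$, the distance between $P_0$ and $P_m$ is at most
\[
C_k\,m\left(\frac{m\log^2n}{p}\right)^{k/2}\le p^{\,1-\delta-k\delta/2+o(1)}\le p^{-\delta+o(1)} .
\]
This bound does not depend on the design, and it tends to zero.\qed

\end{document}
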